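# GloptiNets on the Hypercube: Sharp Sampling Rates and the Arithmetic of Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

GloptiNets certifies the minimum of a function $h$ by fitting a kernel sum of squares to $h-c$ and estimating the Fourier $\ell_1$ norm of the residual from $N$ random frequencies. We determine how tight these certificates can be for its Chebyshev model on the hypercube, with no limit on anchors, rank or training. At a fixed kernel bandwidth, the relevant scale is $n=\log N/\log\log N$. If $c$ is the minimum and the minimizer $x_\star$ is unique, the best gap is $(\kappa\|\nabla h(x_\star)\|_1+o(1))/n^2$, with $\kappa\approx0.532$. If $c$ is optimized too, the rate depends on the arithmetic of the minimizers. It is $\Theta(N^{-1/2})$ for $(x-\frac12)^2(2-x)$, but slower than every power of $N$ for $(x-\frac13)^2(2-x)$. Polynomials with several minimizers realize each rate $n^{-2-2/p}$, $p=1,2,\dots$ Finally, if the variance is bounded through the norm of the model, as in the published algorithm, an explicit quintic needs $\varepsilon^{-2-d/2+o(1)}$ samples for accuracy $\varepsilon$, even with the best bandwidth.

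## 1 Introduction

Let $h$ be a smooth function on $Q=[-1,1]^d$, with minimum $h_\star$. For any offset $c\in\mathbb R$ and any $g\ge0$,
$$h_\star\ \ge\ c-\|h-c-g\|_F,$$
where $\|\cdot\|_F$ is the $\ell_1$ norm of the Chebyshev coefficients. Beugnot, Mairal and Rudi [1] turn this inequality into an algorithm, GloptiNets. They take for $g$ a sum of squares of Bessel kernel expansions, and they estimate the norm by sampling $N$ frequencies. The price of sampling is a Hilbert norm divided by $\sqrt N$.

This suggests that a large, well-trained model yields a certificate of accuracy about $N^{-1/2}$. We show that the model designed for the hypercube in [1, Section 3.3] can fall far short of this. Its squares remain non-negative outside $Q$, where $h$ may drop below $h_\star$. The residual must make up the difference with high frequencies, which are almost never sampled.

A free offset provides a second resource: the functions $1\pm T_k(x_l)$, with $T_k$ a Chebyshev polynomial, are certified by the $F$-norm at no loss. They can cancel the negative values outside $Q$, but only if they nearly vanish at the minimizers. This is a question of rational approximation.

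Write $n=\log N/\log\log N$. Our results are as follows. The first three hold at a fixed bandwidth, for $h$ in the Hilbert space required by [1].

- **Offset equal to the minimum** (Theorem 1). For a unique minimizer, the best gap is $(\kappa\|\nabla h(x_\star)\|_1+o(1))/n^2$. Certifying $h(x)=x$ to accuracy $\varepsilon$ thus takes $\exp(\Theta(\varepsilon^{-1/2}\log(1/\varepsilon)))$ samples.
- **Free offset** (Theorem 2). Under non-degeneracy and Diophantine assumptions, the offset enforces the constraint $|x_l|\le1$ exactly for the coordinates where $\arccos x_{\star,l}$ is a rational multiple of $\pi$. For almost every polynomial of odd degree, the rate is $N^{-1/2}$ if the minimum is attained only at vertices, and is slower than every power of $N$ otherwise.
- **Several minimizers** (Theorem 3). Even with a free offset, the worst rate is exactly $n^{-2}$, and all rates $n^{-2-2/p}$ occur.
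- **Free bandwidth** (Theorem 4). When the variance is bounded through the norm of $g$, the worst-case number of samples for polynomials is of exact order $\varepsilon^{-2}(\varepsilon\log(1/\varepsilon))^{-d/2}$.

### 1.1 Previous work

**Kernel SoS.** Woodworth, Bach and Rudi [2] introduced the $F$-norm certificate, with a priori rates and a sampling bound for band-limited models on the torus. GloptiNets [1] adds learned anchors, the Bessel kernel and the Chebyshev model, and proves that its certificates are valid. We know of no earlier lower bound on these certificates in terms of $N$.

**Polynomial SoS.** The closest results concern the $F$-distance from a polynomial that is non-negative on $Q$ to the sums of squares of degree $D$. Gribling, de Klerk and Vera prove that it is $O(\log^3D/D^2)$ [4], and $\Omega(D^{-2})$ for $1-x^2$ [3]. They also use the decomposition of $\|p\|_F-p$ into terms $1\pm T_a$. For Lasserre's hierarchy on $Q$, which has multipliers for the constraints, the optimal order $D^{-4}$ is announced in [5]. These results bound degrees, and none exhibits a dependence on arithmetic.

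We borrow three ideas. Deriving lower bounds from Chebyshev growth outside an interval goes back to Stengle [6]; see also [7]. Correcting a polynomial by one high-degree term per variable is due to Lasserre and Netzer [9]; see also [10]. Our use of Carleman's condition follows Lasserre [8].

## 2 The best certificate with $N$ frequencies

### 2.1 Models and gaps

For $a\in\mathbb N^d$, let $|a|=\sum_la_l$ and $T_a(x)=\prod_lT_{a_l}(x_l)$. For real $x$,
$$|T_a(x)|\le e^{t|a|}\quad\text{whenever }\|x\|_\infty\le\cosh t,\ t\ge0.\tag{1}$$
Let $I_j$ be the modified Bessel function and $w_j(\sigma)=(2-\mathbf 1_{j=0})e^{-\sigma}I_j(\sigma)$. These weights satisfy
$$\sum_{j\ge0}w_j(\sigma)\cosh(jb)=e^{\sigma(\cosh b-1)}.\tag{2}$$

**Definition 1** (Chebyshev model [1]). Fix a bandwidth $s\in(0,\infty)^d$ and let
$$K(x,z)=\sum_a\Big(\prod_lw_{a_l}(s_l)\Big)T_a(x)T_a(z).$$
A *model* is a function $g(x)=\|W(K(x,z_i))_{i\le m}\|_2^2$, where $m$, $r$, the anchors $z_i\in Q$ and the matrix $W\in\mathbb R^{r\times m}$ are arbitrary.

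The models form a convex cone $\mathcal M$. Frequencies are drawn from $\lambda_a=\prod_lw_{a_l}(2s_l)$. For $u=\sum_au_aT_a$, put
$$\|u\|_F=\sum_a|u_a|,\qquad\|u\|_\lambda^2=\sum_au_a^2/\lambda_a.$$
Then $\|u\|_F\le\|u\|_\lambda$. Let $\mathcal H_\lambda$ be the space where the second norm is finite. We always assume $h\in\mathcal H_\lambda$, since the certificates are otherwise vacuous.

If $\mathcal H_K$ is the RKHS of $K$, then $\|pq\|_\lambda\le\|p\|_{\mathcal H_K}\|q\|_{\mathcal H_K}$. This is the product property behind [1, Lemma 2], applied to even functions on the torus. In particular $\mathcal M\subset\mathcal H_\lambda$.

**Definition 2** (Best gap). With $u=h-c-g$, let
$$G_N(h)=\inf_{c\in\mathbb R,\ g\in\mathcal M}\Big\{h_\star-c+\|u\|_F+\frac{\|u\|_\lambda}{\sqrt N}\Big\}.$$
Let $G^0_N(h)$ be the same infimum with $c=h_\star$, the offset used by [1, Algorithm 1] when its candidate is a true minimizer. Then $0\le G_N\le G_N^0$.

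**Remark 1** (Random certificates). The best expected gap of [1, Theorem 2] is exactly $G_{N\delta}(h)$. The median-of-means certificate [1, Theorem 3] has blocks of size $b=N/(8\log(1/\delta))$ and penalty $2\|u\|_\lambda/\sqrt b$. With probability $1-\delta$, its gap is at most $h_\star-c+\|u\|_F+4\|u\|_\lambda/\sqrt b$.

Conversely, by Cantelli's inequality, a block mean falls below $\|u\|_F-\sqrt3\|u\|_\lambda/\sqrt b$ with probability at most $1/4$. By Markov's inequality, the median does so with probability at most $1/2$. So with probability at least $1/2$, the gap is at least $h_\star-c+\|u\|_F+\|u\|_\lambda/(4\sqrt b)$. Multiplying $N$ by a constant affects none of our rates, so $G_N$ describes both certificates.

Until Section 4, $s$ is fixed, and constants may depend on $h$, $d$ and $s$. From $(\sigma/2)^j/j!\le I_j(\sigma)\le e^\sigma(\sigma/2)^j/j!$ we get $\log(1/\lambda_a)=|a|\log|a|+O(|a|+1)$. Hence, for fixed $\beta>0$ and $C\ge1$, and $D\sim\beta n$,
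$$\sum_{|a|>D}\lambda_aC^{|a|}\le N^{-\beta+o(1)},\qquad\min_{|a|\le D}\lambda_a\ge N^{-\beta-o(1)},\qquad C^D=N^{o(1)}.\tag{3}$$
The same decay shows that the series of any element of $\mathcal H_\lambda$ or $\mathcal H_K$ converges locally uniformly on $\mathbb C^d$. We identify these functions with their entire extensions.

### 2.2 Bounding the gap from both sides

The first lemma shows that the models are tied to all of $\mathbb R^d$.

**Lemma 1** (What models can represent). *Every model is non-negative on $\mathbb R^d$. Every polynomial that is non-negative on $\mathbb R^d$ is a limit of models in $\mathcal H_\lambda$.*

*Proof.* The sum-of-squares formula for $g$ extends analytically to $\mathbb R^d$, which gives the first claim.

Kernel sections span a dense subspace of $\mathcal H_K$. By the product inequality, the closure of $\mathcal M$ therefore contains the square of every polynomial. Suppose it misses a polynomial $P\ge0$. Then some bounded functional $L$ on $\mathcal H_\lambda$ is non-negative on squares of polynomials and has $L(P)<0$.

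The Chebyshev coefficients of $x_l^{2j}$ are non-negative and sum to $1$, so $L(x_l^{2j})\le C^j\sqrt{(2j)!}$ for $j\geq1$. Thus Carleman's condition $\sum_jL(x_l^{2j})^{-1/(2j)}=\infty$ holds for every $l$. By Nussbaum's theorem [11], a functional on polynomials that is non-negative on squares and satisfies this condition is integration against a positive measure on $\mathbb R^d$. This contradicts $L(P)<0$. ∎

**Remark 2** (The torus model). For the unsymmetrized torus model of [1], the analogue of $G_N^0$ is zero for every $N$. Indeed, by Herglotz's theorem, a bounded functional that is non-negative on squares of trigonometric polynomials is a positive measure on the torus. The separation argument then shows that the models are dense among the non-negative functions of the Hilbert space. The lower bounds below are thus a cost of passing to the Chebyshev model.

**Lemma 2** (Lower bounds from measures). *Fix $\beta>1$ and $R\ge1$, and let $D=\lceil\beta n\rceil$. For large $N$, the following holds for every finitely supported probability measure $\nu$ on $[-R,R]^d$. Put $\nu_a=\int T_a\,d\nu$ and $A=\max_{|a|\le D}|\nu_a|\ge1$. Then*
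$$G_N^0(h)\ge\frac{h_\star-\int h\,d\nu}{A},\qquad\text{and if }A=1,\quad G_N(h)\ge h_\star-\int h\,d\nu.$$

*Proof.* Since $\int g\,d\nu\ge0$,
$$c-\int h\,d\nu\ \le\ -\int u\,d\nu\ \le\ \sum_a|u_a\nu_a|.\tag{4}$$
By Cauchy–Schwarz, the right side is at most $A\|u\|_F+\|u\|_\lambda(\sum_{|a|>D}\lambda_a\nu_a^2)^{1/2}$. By (1) and (3), the last sum is at most $1/N$ for large $N$. Both claims follow. ∎

**Lemma 3** (Upper bounds from a larger cube). *Fix $0<\beta<1$ and $R=\cosh\gamma$ with $\gamma>0$, and let $D\sim\beta n$ be even. Let $v=v_0+\sum_lv_lT_D(x_l)$ have non-negative coefficients and $\|v\|_F\le1$. If $h-h_\star+v\ge0$ on $[-R,R]^d$, then*
$$G_N^0(h)\le\|v\|_F+O(e^{-\gamma D}).$$

*Proof.* Split $h-h_\star=p+q$, where $p$ collects the terms with $|a|\le D$. Let $B=\sum_a|(h-h_\star)_a|e^{2\gamma|a|}$, which is finite by Cauchy–Schwarz. Define
$$P=p+v+(B+1)e^{-\gamma D}\Big(1+2\sum_l\big(1+T_D(x_l)\big)\Big).\tag{5}$$
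Since $D$ is even, $T_D\ge-1$ on $\mathbb R$. On $[-R,R]^d$, (1) gives $|q|\le Be^{-\gamma D}$, so $P\ge0$ there.

If $\|x\|_\infty=\cosh t$ with $t\ge\gamma$, then $|p(x)|\le Be^{(t-\gamma)D}$ and $v(x)\ge-1$. The last term of (5) is at least $(B+1)e^{(t-\gamma)D}$. Hence $P\ge0$ on $\mathbb R^d$, and by Lemma 1 we may use $P$ in place of $g$.

The residual $u=h-h_\star-P$ has $\|u\|_F\le\|v\|_F+O(e^{-\gamma D})$. It is the sum of $q$ and a polynomial of degree at most $D$ with bounded $F$-norm. By (3), $\|u\|_\lambda/\sqrt N\le N^{-(1-\beta)/2+o(1)}=o(e^{-\gamma D})$. ∎

## 3 Rates at a fixed bandwidth

The reflections $x_l\mapsto-x_l$ preserve $\mathcal M$ and both norms. We may therefore assume that the boundary coordinates of a given minimizer equal $+1$.

### 3.1 Offset equal to the minimum

Let
$$\kappa=\max_{\tau\ge0}\frac{\tau^2}{2\cosh\tau}\approx0.532,\qquad\rho=\inf\{\|y\|_\infty:\ y\in\mathbb R^d,\ h(y)<h_\star\}.$$

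**Theorem 1** (Fixed offset). *Let $h\in\mathcal H_\lambda$.*

1. *$G_N^0(h)=O(n^{-2})$.*
2. *If $h$ has a unique minimizer $x_\star$ in $Q$, then $n^2G_N^0(h)\to\kappa\|\nabla h(x_\star)\|_1$.*
3. *If $\rho<\infty$, then $G_N^0(h)=\exp(-(\operatorname{arccosh}\rho+o(1))\,n)$.*

*Proof.* For $\kappa<\kappa'\le1$ and large even $D$, we claim that
$$1-x+\kappa'T_D(x)/D^2\ge0\quad\text{on }\mathbb R.\tag{6}$$
For $x=\cosh(\tau/D)$, we have $D^2(x-1)/T_D(x)\le\tau^2\cosh(\tau/D)/(2\cosh\tau)$, and the supremum of this bound over $\tau$ tends to $\kappa$. If $x\le1$ and $T_D(x)<0$, then $D^2(1-x)\ge D^2(1-\cos\frac\pi{2D})\ge1$. This proves (6). By evenness, it follows that
$$(|x|-1)_+\le\kappa'(T_D(x)+2)/D^2.\tag{7}$$

*Part 1.* On $[-2,2]^d$ we have $h-h_\star\ge-C\sum_l(|x_l|-1)_+$. By (7), Lemma 3 applies with $v=CD^{-2}\sum_l(T_D(x_l)+2)$.

*Part 2, lower bound.* Let $\mu_l=-\partial_lh(x_\star)\ge0$, and call $l$ active if $\mu_l>0$. Take $D$ as in Lemma 2, and $\tau$ attaining $\kappa$. Obtain $y$ from $x_\star$ by moving the active coordinates from $1$ to $\cosh(\tau/D)$. For $|a|\le D$,
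$$|T_a(y)|\le\prod_l\cosh(a_l\tau/D)\le\cosh\tau.$$
Moreover $h_\star-h(y)=(\|\mu\|_1+o(1))\tau^2/(2D^2)$. Apply Lemma 2 to $\delta_y$ and let $\beta\downarrow1$.

*Part 2, upper bound.* Let $\eta>0$ be smaller than every active $\mu_l$. Let $U$ be an open box around $x_\star$ on which each partial derivative of $h$ is within $\eta$ of its value at $x_\star$.

For $x\in U$, obtain $x'\in U\cap Q$ by setting the active coordinates to $1$ and clipping the others to $[-1,1]$. Since $h(x')\ge h_\star$, the mean value theorem gives
$$h(x)-h_\star\ge\sum_{l\text{ active}}\mu_l'(1-x_l)-\eta\sum_{l\text{ inactive}}(|x_l|-1)_+,\qquad|\mu_l'-\mu_l|\le\eta.$$
By (6), (7) and $|T_D|\le T_D+2$, we get $h-h_\star+v\ge0$ on $U$ for
$$v=\frac{\kappa'}{D^2}\sum_l\big[\mu_lT_D(x_l)+\eta(T_D(x_l)+2)\big].$$
By uniqueness, there is $R>1$ such that $h-h_\star$ has a positive lower bound on $[-R,R]^d\setminus U$. As $v\ge-\|v\|_F\to0$, Lemma 3 applies. Here $\|v\|_F=\kappa'(\|\mu\|_1+3d\eta)/D^2$. Let $\eta\downarrow0$, $\kappa'\downarrow\kappa$ and $\beta\uparrow1$.

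*Part 3.* For the lower bound, use (1) and Lemma 2 with $\delta_y$, where $h(y)<h_\star$ and $\|y\|_\infty$ is close to $\rho$. For the upper bound, use Lemma 3 with $v=0$ and $R=\rho$, or Part 1 if $\rho=1$. Then let $\beta\to1$. ∎

**Remark 3** (A finite sample size). The bound matters at practical sample sizes. Take $h(x)=-x$, $s=1$ and $N=3.2\cdot10^7$, a value used in [1]. For $D=10$ and $y=\cosh0.2$, one finds $N\sum_{j>D}\lambda_jT_j(y)^2\approx5.6<\cosh^22$. So (4) gives $G_N^0\ge(y-1)/\cosh2>5\cdot10^{-3}$.

### 3.2 Free offset

The certificates of [1] hold for every $c$, and its authors suggest learning $c$. How much this gains depends on the following distinction.

**Definition 3.** A number $x\in[-1,1]$ is *resonant* if $\arccos x\in\pi\mathbb Q$. It is *Diophantine* if it is not resonant and $1-|T_j(x)|\ge e^{-o(j)}$ as $j\to\infty$.

The endpoints $\pm1$ are resonant. Almost every $x$ is Diophantine, by the Borel–Cantelli lemma. Every algebraic $x$ is of one of the two kinds. Indeed, Baker's theorem [12, Chapter 3] gives $|\zeta^j-1|\ge c\,j^{-C}$ for any algebraic $\zeta$ of modulus one that is not a root of unity. For $\zeta=e^{i\arccos x}$ we have $1-|T_j(x)|\ge|\zeta^{2j}-1|^2/8$.

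We call a minimizer $x_\star$ *non-degenerate* if $\partial_lh(x_\star)\ne0$ whenever $|x_{\star,l}|=1$, and the Hessian in the remaining variables is positive definite.

**Theorem 2** (Arithmetic law). *Let $h\in\mathcal H_\lambda$, and let $x_\star$ be a minimizer in $Q$ each of whose coordinates is resonant or Diophantine. Let $J$ index the resonant coordinates, and put*
$$S=\{y\in\mathbb R^d:\ |y_l|\le1\text{ for }l\in J\},\qquad\rho_S=\inf\{\|y\|_\infty:\ y\in S,\ h(y)<h_\star\}.$$

1. *If $\rho_S<\infty$, then $G_N(h)\ge\exp(-(\operatorname{arccosh}\rho_S+o(1))\,n)$.*

*Assume further that $x_\star$ is non-degenerate, and that no other local minimizer of $h$ on $S$ has value $h_\star$.*

2. *If $\rho_S<\infty$, equality holds in Part 1.*
3. *If all coordinates are resonant and $h$ is a polynomial, then $G_N(h)=O(N^{-1/2})$. This order is exact if $\rho<\infty$.*

Compared with Theorem 1, the space $\mathbb R^d$ is replaced by $S$: the resonant constraints are enforced and the others are not.

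The upper bounds use $\varphi_k=(1-T_k)/k^2$ for even $k$. On $\mathbb R$ we have $\varphi_k\le2/k^2$.

**Lemma 4.** *If $M\ge1$ and $k^2\ge9M+1$, then $\varphi_k(1-z)\le z-Mz^2$ for all $z\le1/(2M)$.*

*Proof.* All derivatives of $T_k$ at $1$ are non-negative, with $T_k'(1)=k^2$ and $T_k''(1)=k^2(k^2-1)/3$. On $[-1,1]$ we have $|T_k'''|\le k^4(k^2-1)/15$. Taylor's formula therefore gives $\varphi_k(1-z)\le z-(k^2-1)z^2/9$, both for $z\le0$ and for $0\le z\le4/k^2$. For $4/k^2\le z\le1/(2M)$, use $2/k^2\le z/2\le z-Mz^2$. ∎

*Proof of Theorem 2.* *Part 1.* Take $y\in S$ with $h(y)<h_\star$, and write $\|y\|_\infty=\cosh\gamma$. With $D$ as in Lemma 2, let
$$\eta_D=\min_{l\notin J,\ 1\le j\le D}\big(1-|T_j(x_{\star,l})|\big)=e^{-o(D)}.$$
Put $t=\eta_De^{-\gamma D}$ and $\nu=(1-t)\delta_{x_\star}+t\delta_y$.

Let $|a|\le D$. If $a$ is supported in $J$, then $|T_a|\le1$ at both points. Otherwise $|T_a(x_\star)|\le1-\eta_D$ and $t|T_a(y)|\le\eta_D$. So $A=1$, and Lemma 2 gives $G_N\ge t(h_\star-h(y))$. Let $\|y\|_\infty\to\rho_S$ and $\beta\downarrow1$.

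*Part 2.* There is nothing to prove if $\rho_S=1$, so fix $1<R<\rho_S$. Let $J_0\subset J$ index the boundary coordinates, with $\mu_l=-\partial_lh(x_\star)>0$. There are arbitrarily large even $k$ with $T_k(x_{\star,l})=1$ for all $l\in J$. For such $k$, let
$$\Phi(x)=\sum_{l\in J_0}\mu_l\varphi_k(x_l)+k^{-3}\sum_{l\in J\setminus J_0}\varphi_k(x_l)=:\sum_{l\in J}b_l\big(1-T_k(x_l)\big).$$
Then $b_l>0$ and $\Phi(x_\star)=0$. We claim that, for large $k$,
$$h-h_\star-\Phi\ge0\quad\text{on }[-R,R]^d.\tag{8}$$

First let $\xi=x-x_\star$ be small. For $l\in J\setminus J_0$ we have $T_k'(x_{\star,l})=0$, and $|T_k''|\le k^4$ on $[-1,1]$. Hence $k^{-3}\varphi_k(x_l)\le\xi_l^2/k$. Together with Lemma 4, this gives
$$h-h_\star-\Phi\ \ge\ \tfrac12\xi^\top\nabla^2h(x_\star)\xi+M\sum_{l\in J_0}\mu_l\xi_l^2-\frac{\|\xi\|_2^2}k-O(\|\xi\|_2^3),$$
with a remainder independent of $k$. By non-degeneracy, we can fix $M$ so that the first two terms form a positive definite quadratic form. So (8) holds for large $k$ on an open neighbourhood $U$ of $x_\star$ that does not depend on $k$.

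Next, $h>h_\star$ on $(S\cap[-R,R]^d)\setminus U$, because a point of equality would be another local minimizer on $S$. By compactness, there is $\eta>0$ such that $h-h_\star\ge\eta$ at all $x\in[-R,R]^d\setminus U$ with $|x_l|\le1+\eta$ for $l\in J$. Since $\Phi\le C/k^2$, (8) holds at these points.

At the remaining points, $|x_l|=\cosh t>1+\eta$ for some $l\in J$. For large $k$,
$$-\Phi(x)\ge k^{-5}(\cosh kt-1)-C/k^2.\tag{9}$$
This tends to infinity with $k$, uniformly in such $t$. So (8) is proved.

Now fix $k$. The function $h-\Phi$ has minimum $h_\star$ on $Q$. Given a model $g$, let $u'=h-\Phi-h_\star-g$, and choose the offset $c=h_\star+\sum_lb_l$. Then $u=u'-\sum_lb_lT_k(x_l)$, so $h_\star-c+\|u\|_F\le\|u'\|_F$. Therefore
$$G_N(h)\le G_N^0(h-\Phi)+O(N^{-1/2}).\tag{10}$$
By (8), Lemma 3 applies to $h-\Phi$ with $v=0$. Let $R\uparrow\rho_S$ and $\beta\uparrow1$.

*Part 3.* Here $S=Q$, and the construction above applies with $R=2$. If $\|x\|_\infty=\cosh t\ge2$, then $|h(x)-h_\star|\le Ce^{t\deg h}$. For large $k$, this is below the bound (9) for all such $t$. Thus (8) holds on all of $\mathbb R^d$. Lemma 1 gives $G_N^0(h-\Phi)=0$, and (10) gives the upper bound.

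For the lower bound, take $y$ with $h(y)<h_\star$, and $C_y\ge1$ with $|u(y)|\le C_y\|u\|_\lambda$ for all $u$. Let $t=1/(C_y\sqrt N)$ and $\nu=(1-t)\delta_{x_\star}+t\delta_y$. The first inequality in (4) gives $c-\int h\,d\nu\le\|u\|_F+\|u\|_\lambda/\sqrt N$. Hence $G_N\ge t(h_\star-h(y))$. ∎

**Example.** The cubic $h_\alpha(x)=(x-\alpha)^2(2-x)$, $|\alpha|<1$, has the unique non-degenerate minimizer $\alpha$, and $\rho=2$. The number $\frac12=\cos\frac\pi3$ is resonant. The number $\frac13$ is not, since $\frac23$ is not an algebraic integer. Therefore
$$G_N(h_{1/2})=\Theta(N^{-1/2}),\qquad G_N(h_{1/3})=N^{-(\log(2+\sqrt3)+o(1))/\log\log N}.$$

**Corollary 1** (Typical polynomials). *For Lebesgue-almost every polynomial $h$ of a given odd degree, the following holds. If every minimizer is a vertex of $Q$, then $G_N(h)=\Theta(N^{-1/2})$. Otherwise $G_N(h)\ge N^{-C/\log\log N}$ for some $C$ and all large $N$.*

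*Proof.* Almost every $h$ has distinct values and non-zero partial derivatives at the vertices. It is also unbounded below. So Part 3 of Theorem 2 covers the first case.

For the second, fix a relatively open face $E$ of $Q$ of positive dimension, possibly the interior. The pairs $(x,h)$ with $x$ a critical point of $h|_E$ form a vector bundle over $E$, of the same dimension as the space of polynomials. The pairs where $x$ has a non-Diophantine free coordinate form a null set, and so does their image under the smooth map $(x,h)\mapsto h$. Moreover, almost every $h$ has odd degree on the affine hull of $E$, so it is unbounded below there. For a minimizer in $E$, this hull lies in $S$, and Part 1 applies. ∎

### 3.3 Several minimizers

With several minimizers, one frequency has to suit all of them. The rate then comes from simultaneous approximation.

Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. A vector $\theta\in\mathbb R^p$ is *badly approximable* if $\max_i\langle j\theta_i\rangle\ge c_0j^{-1/p}$ for some $c_0>0$ and all $j\ge1$. Perron's example is $\theta_i=\langle2^{i/(p+1)}\rangle$. Dirichlet's theorem gives, for any $\theta$ and $X>1$, an integer $1\le j\le X$ with $\max_i\langle j\theta_i\rangle\le X^{-1/p}$. See [13, Chapter II] for both facts.

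**Theorem 3** (Logarithmic rates with a free offset). *Let $d=1$.*

1. *For $h(x)=(1-x)x^4$, we have $G_N(h)=\Theta(n^{-2})$.*
2. *Let $\theta\in(0,\frac12)^p$ be badly approximable with distinct entries, and let $\alpha_i=\cos2\pi\theta_i$. For every large enough constant $L$,*
$$h(x)=(1-x)\big(1+L(1-x)\big)\prod_{i=1}^p(x-\alpha_i)^2\quad\text{satisfies}\quad G_N(h)=\Theta(n^{-2-2/p}).$$

*Proof.* In both parts $h_\star=0$. For the lower bounds, let $D=\lceil2n\rceil$.

*Part 1.* The upper bound is in Theorem 1. For the lower bound, take
$$\nu=\tfrac13\big(\delta_{\cosh(1/D)}+\delta_{\sin(1/D)}+\delta_{-\sin(1/D)}\big).\tag{11}$$
Then $3\nu_j=\cosh(j/D)+2\cos(j\pi/2)\cos(j/D)$. Since $\cosh t+2\cos t\le3$ on $[0,1]$, we have $A=1$. Also $\int h\,d\nu=-(\frac16+o(1))D^{-2}$. Apply Lemma 2.

*Part 2, lower bound.* Let $\mu=-h'(1)=\prod_i(1-\alpha_i)^2$, which does not depend on $L$. Put $\Delta_0=c_0D^{-1-1/p}$, so that $j\Delta_0\le\max_i\langle j\theta_i\rangle\le\frac12$ for $j\le D$. With $\tau=\Delta_0/\sqrt p$, take
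$$\nu=\frac12\delta_{\cosh\tau}+\frac1{2p}\sum_i\delta_{\alpha_i}.$$
We have $1-\cos2\pi t\ge8\langle t\rangle^2$ on $\mathbb R$, and $\cosh t\le1+t^2$ on $[0,1]$. So for $j\le D$,
$$0\le\nu_j\le1+\tfrac12(j\tau)^2-\tfrac4p(j\Delta_0)^2\le1.$$
Lemma 2 gives $G_N\ge-\frac12h(\cosh\tau)=(\frac\mu4+o(1))\tau^2$, which has the required order.

*Part 2, upper bound.* Take $j$ from Dirichlet's theorem with $X=n/4$. Bad approximability forces $j\ge c_0^pX$. Hence $\Delta:=\max_i\langle j\theta_i\rangle/j=O(n^{-1-1/p})$. Let $k=2j$. We show that, for large $N$,
$$P=h-\mu\varphi_k+4\pi^2\mu\Delta^2\ge0\quad\text{on }\mathbb R.$$

For $x=\cos2\pi t$ and each $i$,
$$\varphi_k(x)=\frac{2\sin^2(\pi kt)}{k^2}\le4\pi^2\big((t-\theta_i)^2+\Delta^2\big).$$
If $L$ is large, then $h(\cos2\pi t)\ge4\pi^2\mu(t-\theta_i)^2$ near $\theta_i$. So $P\ge0$ on fixed neighbourhoods of the $\alpha_i$. Since $h(1-z)=\mu z+O(z^2)$, Lemma 4 gives $P\ge0$ on a fixed interval $(1-\eta,1+\eta)$. On the rest of $(-\infty,1]$, $h$ has a positive lower bound and $\varphi_k\le2/k^2\to0$. On $[1+\eta,\infty)$, we have $-\mu\varphi_k\ge|h|$ for large $k$.

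By Lemma 1 we may use $P$ in place of $g$. With $c=\mu/k^2-4\pi^2\mu\Delta^2$, the residual is $-\mu T_k/k^2$. As $k\le n/2$, (3) gives $G_N\le4\pi^2\mu\Delta^2+N^{-1/4+o(1)}$. ∎

## 4 Tuning the bandwidth

A larger $s$ makes high frequencies more likely, so we now let $s$ depend on the target accuracy. Algorithm 1 of [1] does not compute $\|u\|_\lambda$. It uses a Hilbert–Schmidt norm of the model, which is at least $\|g\|_\lambda$ by [1, Lemma 2].

Accordingly, let $N(h,\varepsilon)$ be the least $N$ for which some bandwidth $s$, offset $c$ and model $g$ satisfy
$$h_\star-c+\|h-c-g\|_F\le\varepsilon\qquad\text{and}\qquad\|g\|_\lambda/\sqrt N\le\varepsilon.\tag{12}$$
In this section, constants do not depend on $s$.

**Theorem 4** (All hyperparameters free). *For every polynomial $h$, as $\varepsilon\to0$,*
$$N(h,\varepsilon)=O\Big(\varepsilon^{-2}\big(\varepsilon\log(1/\varepsilon)\big)^{-d/2}\Big).$$
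*This order is attained by $h(x)=\sum_l(1-x_l)x_l^4$.*

*Proof.* We use the standard estimate $\lambda_0\asymp\prod_l(1+s_l)^{-1/2}$.

*Lower bound.* Let $h$ be the stated quintic, and assume (12) with $\varepsilon$ small. We may assume $N\le\varepsilon^{-2-d/2}$. We first show that every $s_l$ is large.

Let $D=\lfloor(16\varepsilon)^{-1/2}\rfloor$, and place the measure (11) on the $l$-th coordinate axis. Then $-\int h\,d\nu\ge1/(8D^2)\ge2\varepsilon$. For $a_l\le D$ we have $|\nu_a|\le1$. For $a_l>D$ we have $|\nu_a|\le e^{a_l/D}$ and $u_a=-g_a$. So (4), (12) and Cauchy–Schwarz give
$$1\le N\sum_{j>D}w_j(2s_l)e^{2j/D}.$$
For $2/D\le b\le1$, identity (2) bounds the sum by
$$e^{2-bD}\sum_jw_j(2s_l)e^{bj}\le2\exp(2-bD+2s_lb^2).$$
Take $b=(2+d)\log(1/\varepsilon)/D$. This yields $2s_lb^2\ge\frac d2\log(1/\varepsilon)-3$, so
$$s_l\ge\frac{c_d}{\varepsilon\log(1/\varepsilon)}.$$

Next we bound the constant coefficient $g_0$ from below. The polynomial $x^4-x^5$ has constant Chebyshev coefficient $3/8$, and five other coefficients whose absolute values sum to $13/8$. Since $g\ge0$, we have $|g_a|\le2g_0$ whenever $a$ has a single non-zero entry. Using $-c+|u_0|\ge g_0-h_0$, we obtain
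$$\varepsilon\ \ge\ g_0-h_0+\sum_{a\ne0}|h_a-g_a|\ \ge\ \tfrac54d-10d\,g_0.$$
Thus $g_0\ge1/10$. Finally $\varepsilon^2N\ge g_0^2/\lambda_0\ge c_d'\prod_l\sqrt{s_l}$, which is the lower bound.

*Upper bound.* Let $h$ be any polynomial. Form $P$ as in (5), with the $v$ of Theorem 1, Part 1. This construction does not involve $s$. For large even $D$, we have $P\ge0$ on $\mathbb R^d$, and $P-(h-h_\star)$ has degree at most $D$ and $F$-norm $O(D^{-2})$. Choose $D\asymp\varepsilon^{-1/2}$ so that this norm is at most $\varepsilon/2$, and set every $s_l=D^2/\log D$.

The recurrence $I_j(\sigma)-I_{j+2}(\sigma)=\frac{2(j+1)}\sigma I_{j+1}(\sigma)$ and the bound $I_{j+2}\le I_{j+1}$ give $I_j(\sigma)\ge I_0(\sigma)e^{-j(j+1)/\sigma}$. Hence $\lambda_a\ge\lambda_0/D$ for $|a|\le D$, and $\lambda_a\ge\lambda_0/2$ for $|a|\le\deg h$ when $D$ is large. Therefore
$$\|P\|_\lambda^2=O(1/\lambda_0)=O\big((D^2/\log D)^{d/2}\big).$$
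Lemma 1 provides a model with $\|g-P\|_\lambda\le\varepsilon/2$. It satisfies (12) with $c=h_\star$ and $N$ of the stated order. ∎

For comparison, the torus model certifies the same quintic with $O(\varepsilon^{-2})$ samples at any fixed bandwidth. Indeed, $2(1-\cos t)=(1-\cos t)^2+\sin^2t$ makes it a finite sum of squares of trigonometric polynomials.

## 5 Limitations

The lower bounds concern the Chebyshev model with the Bessel kernel and the sampled certificates of [1]. They do not apply to the torus model, or to a deterministic evaluation of the $F$-norm. Theorems 1–3 fix the bandwidth, and Theorem 4 uses the norm of the model. We prove no lower bound when the bandwidth is tuned and the exact residual norm is used as well.

The upper bounds are existence results. They do not bound the number of anchors or the training time, and they use $\|\cdot\|_\lambda$ rather than its Hilbert–Schmidt majorant. Theorem 2 leaves out the coordinates that are neither resonant nor Diophantine, which form a null set of transcendental numbers.

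## 6 Conclusion

At a fixed bandwidth, the worst-case rate of GloptiNets' Chebyshev model is $(\log\log N/\log N)^2$, however large the model. Optimizing the offset can restore the rate $N^{-1/2}$, but whether it does depends on the arithmetic of the minimizers. The proofs suggest two changes to the algorithm. When a polynomial has a unique non-degenerate minimizer at a vertex, an offset strictly above the minimum removes the obstruction. In general, it is removed by keeping the odd features that the Chebyshev model discards.
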